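# SEEING HALF THE ACTIONS: A SHARP THRESHOLD FOR ADAPTIVE ADVERSARIES IN COOPERATIVE BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cooperative bandits with $V$ agents, $K$ arms and a long horizon $T$, an adaptive adversary can force individual regret $K^{1/4}\sqrt T$ on arbitrarily large networks, while an oblivious adversary cannot. We ask how much of the agents' play the adversary must see to have this advantage, and let it see each action independently with probability $p$. When all agents face the same losses, there is a threshold at $p=1/2$: for long horizons, the worst-graph minimax regret is
$$\widetilde\Theta\Big(\sqrt{KT/V}+\min\big\{K^{1/4},(1-2p)_+^{-1/2}\big\}\sqrt T\Big).$$
Seeing half the actions is thus as good as seeing all of them, while seeing 49% gains nothing polynomial over seeing none. The second statement holds once $T\ge(KV)^{O(1/(1-2p))}$, and this exponent is necessary up to a constant. When the agents' losses share only their conditional mean, the threshold disappears and the rate becomes $\widetilde\Theta(\sqrt{KT/V}+\sqrt T+p^{3/4}K^{1/4}\sqrt T)$. One algorithm attains both rates at every agent without knowing $p$ or the loss regime.

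## 1 INTRODUCTION

Agents that face a common bandit problem can share their observations over a network, but distant observations arrive late. Anonymous (2027) showed that the cost of this delay depends on the adversary. For long horizons, the optimal individual regret is $\widetilde\Theta(\sqrt{KT/V}+\sqrt T)$ against an oblivious adversary. Against an adaptive one it is $\widetilde\Theta(\sqrt{KT/V}+K^{1/4}\sqrt T)$ on the worst graph. Their results are the same whether the agents face identical losses or noisy losses with a shared mean.

Their adaptive adversary holds each arm's loss fixed and replaces it just before any observation of it can reach the target agent. This needs perfect surveillance, since one missed action hands the target a loss value that is still current. It is therefore unclear whether the separation survives any imperfection, which leads to three questions.

1. *What fraction of the actions must an adversary see to be stronger than an oblivious one?*
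2. *Does the answer depend on whether the agents' losses are identical?*
3. *Can the agents benefit from missed actions without knowing which ones, or how many, were missed?*

**Contributions.** We answer all three for an adversary that sees each action with probability $p$ (Table 1).

- **A threshold for common losses.** For $p\ge1/2$, the full adaptive lower bound holds. For fixed $p<1/2$ and polynomial horizons, every agent of every connected graph has regret $O(\sqrt{(1+K/V)T\log K})$. We also determine how the worst-graph regret and the required horizon grow as $p\uparrow1/2$.
- **A power law for noisy losses.** We find the long-horizon minimax regret at every agent of every graph, up to logarithms. On the worst graph the adaptive term is $p^{3/4}K^{1/4}\sqrt T$. The two loss regimes therefore agree at $p=0$ and for $p\ge1/2$, but differ polynomially at every fixed $p$ in between.
- **One algorithm.** The agents occasionally play the same arm on purpose. An alternating sum over these collisions reveals what the adversary would have done had the agents not looked.

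**Table 1:** Worst-graph individual regret for long horizons. Logarithms and the term $\sqrt{KT/V}$ are omitted.

| Reference | Actions seen | Common losses | Noisy losses |
|---|---|---|---|
| Anonymous (2027) | none | $\sqrt T$ | $\sqrt T$ |
| Theorems 4.1, 4.2 | $0<p<1/2$ | $\min\{K^{1/4},(1-2p)^{-1/2}\}\sqrt T$ | $(1+p^{3/4}K^{1/4})\sqrt T$ |
| Theorems 4.1, 4.2 | $1/2\le p<1$ | $K^{1/4}\sqrt T$ | $K^{1/4}\sqrt T$ |
| Anonymous (2027) | all | $K^{1/4}\sqrt T$ | $K^{1/4}\sqrt T$ |

**Related Work.** Cesa-Bianchi et al. (2016), Bar-On & Mansour (2019), Yi & Vojnović (2023) and Qiu et al. (2026) study networked bandits against oblivious adversaries. Zuo et al. (2023) restrict whose observations an attacker can alter, rather than what it can see. The closest work is Anonymous (2027). To our knowledge, the best earlier worst-graph bounds for $0<p<1$ are their oblivious lower bound and their adaptive upper bound, which can differ by a factor $K^{1/4}$.

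We build on two of their ideas. Our simplest bets play the role of their local correction, and our lower bounds extend their refreshed losses. Like them, we use the causal cone of Barnea et al. (2025). Our base learner is a variant of AdaHedge (de Rooij et al., 2014), interleaved as in Weinberger & Ordentlich (2002). Testing predictability by betting is classical (Shafer & Vovk, 2001).

The value $1/2$ is also critical in species estimation (Good & Toulmin, 1956) and lossy population recovery (Polyanskiy et al., 2017). Our common-loss adversary uses the Good–Toulmin weights and their binomial smoothing (Efron & Thisted, 1976; Orlitsky et al., 2016). We know of no earlier connection between these problems and regret.

## 2 PRELIMINARIES

The agents are the vertices of a connected graph on $[V]$, and there are $K\ge2$ arms. Let $B_v(r)$ be the ball of radius $r$ around $v$, and let $b_v(r)$ be its size. In round $t$, agent $z$ plays $I_t^z$ and observes $X_t^z(I_t^z)$, where $X_t^z\in[0,1]^K$.

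**Adversary.** After round $t$, the pair $(z,I_t^z)$ is *seen* if $e_t^z=1$. The indicators $e_t^z$ are independent Bernoulli$(p)$ variables, hidden from the agents. The adversary's *view* consists of its own past randomness, the past loss arrays, and the pairs seen in each past round. It draws the array $X_t=(X_t^z)_z$ using this view and fresh randomness. It knows the graph and the algorithm, but it does not read messages. The case $p=0$ is oblivious, and $p=1$ includes the lower-bound adversary of Anonymous (2027).

**Loss regimes.** Losses are *common* if $X_t^z$ does not depend on $z$. They are *noisy* if we require only that its conditional mean, given the view, does not depend on $z$. Common losses are a special case of noisy losses.

**Communication model.** Messages are unrestricted and cross one edge per round. An observation made by $z$ in round $s$ is available to $v$ from round $s+\max\{1,\operatorname{dist}(z,v)\}$. Our agents start with their own index, their neighbors, and $K,V,T$. The lower bounds also allow knowledge of the graph and of $p$.

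**Objective.** The individual regret of $v$ is
$$R^v(T)=\max_i\mathbb E\sum_{t\le T}\big(X_t^v(I_t^v)-X_t^v(i)\big).$$
Our graph-dependent bounds use
$$\kappa_v(p)=\min_{r\in\mathbb Z_{\ge0}}\Big\{p^2(r+1)+\frac{pK}{b_v(r)}\Big\}.$$
The value $\kappa_v(1)\ge1+K/V$ is the parameter of Anonymous (2027). Since $b_v(r)\ge\min\{V,r+1\}$, and $b_v(r)\le2(r+1)$ on a path,
$$\kappa_v(p)\le1+K/V+2p^{3/2}\sqrt K\ \text{ always},\qquad \kappa_v(p)\ge p^{3/2}\sqrt K\ \text{ on a path}.\tag{1}$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide logarithms of $K$ and $V$, but not of $T$. We set $1/0=\infty$.

## 3 ALGORITHM

### 3.1 OVERVIEW AND HIGH-LEVEL IDEAS

Most actions come from a shared distribution that is updated once per block. Its regret is governed by the variance of the block losses across arms. This variance is large only when losses are positively correlated over time.

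Each agent also places rare bets on such correlations. A bet with a persistent edge earns much more than $\sqrt T$, which pays for the slow updates. It then remains to bound the variance when no bet has an edge.

The obstacle is that the adversary can overreact to the actions it sees and so mask the correlations left by those it misses. For common losses, we cancel its reaction by inclusion–exclusion. For noisy losses, we use the fact that an overreaction creates new correlations, on which the agent can bet in turn.

Let $q$ be the least power of two with $q\ge V$, and set
$$\omega=\frac1{Kq},\qquad\beta=T^{-1/8},\qquad k=\lceil\log_2\log_2(2K)\rceil,\qquad\Lambda=\log(eK).$$
Our horizon conditions ensure $\beta\le1/4$ and $T\ge4q$.

In the first $q$ rounds, the agents flood their neighborhoods and agent 1 floods a random seed. These rounds are followed by $n=\lfloor T/q\rfloor-1$ blocks of length $q$. Play outside the blocks is uniform. All actions and observations are flooded, so everyone knows those of block $b$ before block $b+2$.

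Using the seed, each round is independently declared a *probe* with probability $\beta$, a *betting round* with probability $\beta$, and *ordinary* otherwise. The part of the seed assigned to round $t$ affects no earlier action and is hidden from the adversary. We therefore treat it as fresh randomness of round $t$.

### 3.2 THE SHARED BASE

In an ordinary round of block $b$, the agents draw independently from a distribution $w_b$. Define
$$\widehat X_t(i)=\frac{\mathbf 1\{t\text{ ordinary}\}}{(1-2\beta)V}\sum_z\frac{X_t^z(i)\mathbf 1\{I_t^z=i\}}{w_b(i)},\qquad\widehat L_b=\sum_{t\in\text{block }b}\widehat X_t.$$
Odd and even blocks use separate learners. Number one learner's blocks by $j=1,2,\dots$. Starting from $\Delta_0=2q\Lambda$, it uses
$$\eta_j=\frac\Lambda{\Delta_{j-1}},\qquad w_j\propto\exp\Big(-\eta_j\sum_{j'<j}\widehat L_{j'}\Big),\qquad\Delta_j=\Delta_{j-1}+w_j\cdot\widehat L_j+\frac{\log(w_j\cdot e^{-\eta_j\widehat L_j})}{\eta_j}.\tag{2}$$
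Within a block, we write $w=w_b$ and number the rounds $1,\dots,q$. An arm $i$ is *heavy* if $w(i)\ge\omega$.

### 3.3 COLLISION PROBES

Let $N_m(u)$ be the $m$ agents nearest to $u$, including $u$, with ties broken by index. They lie within distance $m-1$ of $u$. A probe draws $(u,m)$ uniformly from $[V]^2$, a uniform subset $Z\subseteq N_m(u)$, and an arm $a\sim w$. The agents in $Z$ play $a$, and all others draw independently from $w$. Each agent's marginal distribution is still $w$.

**Lemma 3.1 (Cancellation).** *Fix a block, its starting history, a round $s$, an arm $a$, and a set $N$ of $m$ agents. For $Z\subseteq N$, let $\mathbb E_{Z,a}$ denote expectation when $Z$ plays $a$ in round $s$ and all other actions of the block are independent draws from $w$. For every function $F$ of the block's loss arrays with $|F|\le1$,*
$$\Big|\mathbb E_{\varnothing,a}F-\sum_{\varnothing\ne Z\subseteq N}(-1)^{|Z|+1}\mathbb E_{Z,a}F\Big|\le(2p)^m.$$

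With common losses, every experiment in the sum observes $X_s(a)$. For $p<1/2$ and large $m$, their combination behaves as if the probe had not taken place.

### 3.4 BETS

A *bet* of agent $v$ consists of a round $t\in[q]$ and a rule that computes a *stake* $A\in[-1,1]^K$ from the information available to $v$ before that round. Define
$$\xi_s^z(i)=\frac{\mathbf 1\{I_s^z=i\}}{w(i)}-1,\qquad\widehat x_s^z(i)=X_s^z(I_s^z)\,\xi_s^z(i).$$
Besides the zero bet, there are two kinds.

**Collision bets.** Choose $s,t\in[q]$ and $m\le V$ with $s+m\le t$. If round $s$ was a probe with parameters $(v,m,Z,a)$, where $Z\ne\varnothing$ and $a$ is heavy, set
$$A(i)=\mathbf 1\{i=a\}\frac\omega{w(a)}(-1)^{|Z|+1}X_s^{\min Z}(a).$$
Otherwise set $A=0$.

**Pattern bets of degree $l\le k$.** Choose $s_1<\dots<s_l<t$ and an agent $z$ with $s_l+\operatorname{dist}(z,v)\le t$. Set
$$A(i)=\omega^l\,\mathbf 1\{i\text{ heavy}\}\,\xi_{s_1}^v(i)\cdots\xi_{s_{l-1}}^v(i)\,\widehat x_{s_l}^z(i).$$

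Each bet defines two *tilts*, equal to $\pm\frac12(A-w\cdot A)$ in its own round and zero in the other rounds. Their total number $M$ satisfies $\log M\le Ck\log(2q)$.

> **Algorithm 1: Protocol for agent $v$ after setup**
>
> Maintain exponential weights $\theta_t$ over the tilts, with rate $\sqrt{2\log M/T}$. In each block, compute $w$ by (2). In each round $t$ of the block:
>
> 1. If the round is ordinary, play $I_t^v\sim w$ and charge each tilt $f$ the loss $f_t(I_t^v)X_t^v(I_t^v)$.
> 2. If it is a probe, follow Section 3.3.
> 3. If it is a betting round, play $i$ with probability $w(i)\big(1+\sum_f\theta_t(f)f_t(i)\big)$.

## 4 MAIN RESULTS

**Theorem 4.1 (Upper Bounds).** *For every connected graph, every $p\in[0,1]$ and every adversary, Algorithm 1 satisfies the following at every agent $v$.*

*(i) For common losses, $p<1/2$ and $T\ge(KV)^{C/(1-2p)}$,*
$$R^v(T)\le C\sqrt{\Big(\frac KV+\frac1{1-2p}\Big)T\log K}.$$

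*(ii) In both regimes, for $T\ge(KV)^C$, we have $R^v(T)\le C\sqrt{\kappa_v(1)\,T\log K}$.*

*(iii) In both regimes, for every $l\in[k]$ and $T\ge(KV)^{Cl}$,*
$$R^v(T)\le C\sqrt{\Big(\frac KV+K^{2^{-l}}\big(\kappa_v(p)+l\log(KV)\big)\Big)T\log K}.$$

**Theorem 4.2 (Lower Bounds).** *Let $T\ge K^2$. For every policy and every agent $v$, each of the following bounds is forced by some adversary with binary losses.*

*(i) For common losses on the path,*
$$R^v(T)\ge c\sqrt{\Big(\frac KV+\min\Big\{\sqrt K,\frac1{(1-2p)_+}\Big\}\Big)T}.$$
*For common losses and $p\ge1/2$, on every graph, $R^v(T)\ge c\sqrt{\kappa_v(1)T}$.*

*(ii) For common losses on the path and $1/3\le p<1/2$, we have $R^v(T)\ge c\,T^{-C(1-2p)}K^{1/4}\sqrt T$.*

*(iii) For noisy losses, on every graph, $R^v(T)\ge c\sqrt{(1+K/V+\kappa_v(p))T}$.*

Since $K^{2^{-k}}\le2$, these theorems and (1) give Table 1.

Theorem 4.2(ii) shows that the horizon condition in Theorem 4.1(i) is inherent. Take $p$ close to $1/2$, a large $K=V$, and $T=\lceil K^{c/(1-2p)}\rceil$ with $c$ small. The regret is then still $\Omega(K^{1/8}\sqrt T)$.

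For noisy losses, our bounds match once $T\ge(KV)^{Ck}$, where $k\approx\log_2\log_2K$. At polynomial horizons they match up to a factor $K^\varepsilon$, for any fixed $\varepsilon>0$. We do not know whether this slightly superpolynomial requirement can be removed.

The same method also handles an adversary with fixed blind spots.

**Proposition 4.3 (Unwatched Agents).** *Suppose instead that the adversary sees exactly the actions of a fixed set $W$ of agents. For $T\ge(KV)^C$, in both regimes, the minimax regret at $v$ is*
$$\widetilde\Theta\Big(\sqrt{\big(K/V+\min\{\kappa_v(1),\,1+\operatorname{dist}(v,[V]\setminus W)\}\big)T}\Big).$$
*Algorithm 1 attains this rate at all agents without knowing $W$.*

# APPENDIX

## A PROOF OF THE UPPER BOUNDS

### A.1 Supporting Lemmas

Fix $v$. Within a block, put
$$x_t^z=X_t^z-w\cdot X_t^z,\qquad x_t=x_t^v,\qquad S_J=\sum_{t\in J}x_t,\qquad S=S_{[q]}.$$
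Every coordinate of $x_t^z$ lies in $[-1,1]$. Products of vectors are coordinatewise. Define the *variance ratio* $Q$ and the *edge* $\pi_h$ of a bet $h=(t,A)$ by
$$Q=\frac1{nq}\sum_b\mathbb E[w\cdot S^2]\le q,\qquad\pi_h=\frac1n\sum_b\mathbb E[w\cdot(Ax_t)].$$
Here each summand refers to block $b$ of the actual interaction.

**Lemma A.1 (Base Regret).** *For every arm $i$,*
$$\mathbb E\sum_b\sum_{t\in\text{block }b}\big(w_b\cdot X_t^v-X_t^v(i)\big)\le Cq\Lambda+C\sqrt{\Lambda T(1+K/V+Q)}.$$

*Proof.* Consider one of the two learners, with last block $j_*$. The function
$$\Psi_\eta(L)=-\frac1\eta\log\Big(\frac1K\sum_ie^{-\eta L(i)}\Big)$$
is nonincreasing in $\eta$ and is at most $\min_iL(i)+\eta^{-1}\log K$. The quantity $-\eta_j^{-1}\log(w_j\cdot e^{-\eta_j\widehat L_j})$ is the increment of $\Psi_{\eta_j}$ when $\widehat L_j$ is added to the cumulative estimate. By Jensen's inequality, $\delta_j=\Delta_j-\Delta_{j-1}\ge0$, so the rates are nonincreasing. Telescoping gives
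$$\sum_j\big(w_j\cdot\widehat L_j-\widehat L_j(i)\big)\le\sum_j\delta_j+\frac{\log K}{\eta_{j_*}}\le2\Delta_{j_*}.$$

We have $\widehat L_j\ge0$ and $w_j\cdot\widehat L_j\le2q\le1/\eta_j$. Hence $\delta_j\le2q\le\Delta_{j-1}$. Applying $e^y\le1+y+y^2$ to $y=\eta_j(w_j\cdot\widehat L_j-\widehat L_j(i))\le1$ also gives $\delta_j\le\eta_j\operatorname{Var}_{w_j}(\widehat L_j)$. Therefore
$$\Delta_j^2-\Delta_{j-1}^2\le3\Delta_{j-1}\delta_j\le3\Lambda\operatorname{Var}_{w_j}(\widehat L_j).$$

Since conditional means are shared, $\widehat X_t-X_t^v$ is a martingale difference. Independence of the actions in an ordinary round gives $\mathbb E[w\cdot\widehat X_t^2]\le2(1+K/V)$. Consequently,
$$\mathbb E\operatorname{Var}_w(\widehat L_b)\le2\,\mathbb E[w\cdot S^2]+2q(3+2K/V).$$
Sum over blocks and both learners, and apply Jensen's inequality to the square root. ∎

**Lemma A.2 (Profit or Small Edges).** *If $T\ge(KV)^C$, then*
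$$R^v(T)\le C\sqrt{(1+K/V+Q)T\log K}.$$
*If some bet has $|\pi_h|>\beta^2$, the same bound holds without $Q$.*

*Proof.* Averaged over the fresh randomness of round $t$, the action of $v$ has distribution $w\big(1+\beta\sum_f\theta_t(f)f_t\big)$. It is conditionally independent of $X_t$.

The charge to a tilt $f$ lies in $[-1,1]$ and has conditional mean $(1-2\beta)\,w\cdot(f_tX_t^v)$. Exponential weights has regret at most $\sqrt{2T\log M}$ on every such sequence of charges. The two tilts of $h$ have total expected charges $\pm(1-2\beta)n\pi_h/2$. So the expected loss of $v$ in the blocks exceeds that of the base by at most
$$2\beta\sqrt{2T\log M}-\frac{\beta n}2\max_h|\pi_h|.$$
The rounds outside the blocks cost at most $2q$. Our horizon condition makes $q\Lambda$ and $\beta\sqrt{T\log M}$ at most $\sqrt T$, so Lemma A.1 gives the first claim.

If some edge exceeds $\beta^2$ in absolute value, the subtracted term is at least $T^{5/8}/(4q)$. For $T\ge(KV)^C$, this exceeds the largest possible contribution $O(\sqrt{\Lambda Tq})$ of $Q$. ∎

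**From now on, we assume that $|\pi_h|\le\beta^2$ for all bets, and we bound $Q$.**

Let $\mathcal O_b$ be the event that all rounds of block $b$ are ordinary. It fails with probability at most $2\beta q$. We will use events $\mathcal E_b\subseteq\mathcal O_b$ that are determined by the block's round types and indicators $e_s^z$, and that fail with probability at most $\delta\le1/(2q)$. Define
$$\langle F\rangle=\frac1n\sum_b\mathbb E\Big[\sum_{i\text{ heavy}}w(i)F(i)\,\Big|\,\mathcal E_b\Big].$$
This is integration against a positive measure of mass at most one.

Conditioning on $\mathcal E_b$ changes the mean of a $[-1,1]$-valued variable by at most $2\delta$. The arms that are not heavy have total weight at most $1/q$. Hence
$$Q\le\langle S^2\rangle/q+2.\tag{3}$$

### A.2 Analysis under Common Losses

*Proof of Lemma 3.1.* Record what the adversary learns about agent $z\in N$ in round $s$ as an element of $[K]\cup\{\bot\}$, where $\bot$ means unseen. These records are independent. Their law is $(1-p)\delta_\bot+p\delta_a$ for $z\in Z$ and $(1-p)\delta_\bot+pw$ otherwise.

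All other actions are independent draws, so $Z$ influences the loss arrays only through these records. Thus $\mathbb E_{Z,a}F$ is the integral of one function, bounded by 1 and independent of $Z$, against their product law. Summing these product laws with signs $(-1)^{|Z|}$ gives $\big(p(w-\delta_a)\big)^{\otimes m}$. Its $\ell_1$ norm is at most $(2p)^m$. ∎

*Proof of Theorem 4.1(i).* Take $\mathcal E_b=\mathcal O_b$ and $m_0=\lceil\log(2q)/(1-2p)\rceil$, so that $(2p)^{m_0}\le1/q$. The horizon condition ensures
$$2^{m_0}\beta\,(4q+V^2/\omega)\le1/q.\tag{4}$$

Consider a collision bet $h=(s,m,t)$ with $m\le m_0$. Given the block's starting history, the probe $(v,m,Z,a)$ occurs in round $s$ with probability $\beta V^{-2}2^{-m}w(a)$. Given this probe, all other rounds are ordinary with probability at least $1-2\beta q$. Therefore $V^22^m\pi_h/(\beta\omega)$ is within $4\beta q\,2^m$ of
$$\frac1n\sum_b\mathbb E\sum_{a\text{ heavy}}w(a)\sum_{\varnothing\ne Z\subseteq N_m(v)}(-1)^{|Z|+1}\mathbb E_{Z,a}[X_s(a)x_t(a)].$$
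Because losses are common, the integrand is the same function for every $Z$. By Lemma 3.1, the display is within $(2p)^m$ of $\langle X_sx_t\rangle$.

Since $w\cdot x_t=0$, we also have $|\langle X_sx_t\rangle-\langle x_sx_t\rangle|\le1/q$. Together with $|\pi_h|\le\beta^2$ and (4), this gives
$$|\langle x_sx_t\rangle|\le(2p)^m+2/q.$$
At lag $r=t-s$, choose $m=\min\{\lceil r/2\rceil,m_0\}$. This is at most $r$, and it is at most $V$ because $r<2V$. Then
$$\frac{\langle S^2\rangle}q\le1+2\sum_{r=1}^{q-1}\Big((2p)^{\lceil r/2\rceil}+\frac3q\Big)\le7+\frac4{1-2p}.$$
The claim follows from (3) and Lemma A.2. ∎

### A.3 Analysis under Noisy Losses

Condition on $\mathcal E_b$, the starting history, and the adversary's view at the end of the block. The unseen actions are then still independent draws from $w$. The conditional means of $\xi_s^v$ and $\widehat x_s^z$ are
$$\bar\xi_s=e_s^v\xi_s^v,\qquad\bar x_s^z=e_s^z\widehat x_s^z+(1-e_s^z)x_s^z.$$
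The factors of a pattern bet involve distinct actions, and $x_t$ is part of the view. Hence every pattern bet of degree $j\le l$ gives
$$\big|\langle\bar\xi_{s_1}\cdots\bar\xi_{s_{j-1}}\,\bar x_{s_j}^z\,x_t\rangle\big|\le\varepsilon_l:=\omega^{-l}(\beta^2+2\delta).\tag{5}$$

**Lemma A.3 (Long Lags).** *Assume $\varepsilon_1\le q^{-2}$, and let $d\le q$ be a power of two. Let $U\subseteq B_v(d)$ be a nonempty set of agents whose actions are seen with probability at most $p'$. If $\langle S_J^2\rangle\le ud$ for all dyadic intervals $J\subseteq[q]$ of length $d$, then*
$$Q\le C\big(1+u+p'K/|U|\big).$$

*Proof.* Define
$$\zeta_s=x_s-\frac1{|U|}\sum_{z\in U}\bar x_s^z=\frac1{|U|}\sum_{z\in U}(x_s-x_s^z)-\frac1{|U|}\sum_{z\in U}e_s^z(\widehat x_s^z-x_s^z).$$
Given $\mathcal E_b$ and all indicators of the block, these are martingale differences.

The first average on the right is bounded by 2. Given $X_s$, the terms of the second are independent and centered, and $\mathbb E[w\cdot(\widehat x_s^z)^2]\le K$. Also $\mathbb P(e_s^z=1\mid\mathcal E_b)\le2p'$. Thus
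$$\langle\zeta_s^2\rangle\le\rho:=4+2p'K/|U|.$$

Let $S_a$ and $Z_a$ be the sums of $x_s$ and $\zeta_s$ over the $a$th interval of length $d$, with $S_{q/d+1}=0$. For $a'\ge a+2$, (5) gives $\langle S_aS_{a'}\rangle\le\langle Z_aS_{a'}\rangle+d^2\varepsilon_1$. For $a'<a$, the martingale property gives $\langle Z_aS_{a'}\rangle=0$. Bounding each adjacent product by the average of the two squares, we obtain
$$\begin{aligned}\langle S^2\rangle&\le3\sum_a\langle S_a^2\rangle+2\sum_a\langle Z_a(S-S_a-S_{a+1})\rangle+1\\&\le3qu+2\sqrt{q\rho\langle S^2\rangle}+4q\sqrt{\rho u}+1.\end{aligned}$$
The second line uses Cauchy–Schwarz and the orthogonality of the $\zeta_s$. Hence $\langle S^2\rangle\le Cq(u+\rho)$, and (3) finishes the proof. ∎

*Proof of Theorem 4.1(ii) and the upper bound in Proposition 4.3.* Take $\mathcal E_b=\mathcal O_b$, so that $\varepsilon_1\le q^{-2}$ for $T\ge(KV)^C$. The value $u=d$ is always admissible in Lemma A.3.

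Let $r<V$ attain $\kappa_v(1)$, and let $d$ be the least power of two with $d\ge r+1$. Taking $U=B_v(r)$ and $p'=1$ gives $Q\le C\kappa_v(1)$.

Lemmas A.1–A.3 do not require different agents to be seen with equal probabilities. If an unwatched agent $z$ lies at distance $r$, choose $d$ from this $r$ in the same way. Taking $U=\{z\}$ and $p'=0$ gives $Q\le C(r+1)$. In both cases, apply Lemma A.2. ∎

We now improve $u=d$ to roughly $p^2d$. Fix $l\in[k]$ and $L=\lceil Cl\log(KV)\rceil$. Let $\mathcal E_b$ be the event that $\mathcal O_b$ holds and that $v$ is seen at most $6p|J|+L$ times in every dyadic interval $J$.

A binomial variable is at least $y$ with probability at most $2^{-y}$ whenever $y$ is at least six times its mean. We may therefore take $\delta=2\beta q+2q2^{-L}$. With sufficiently large constants in $L$ and in $T\ge(KV)^{Cl}$,
$$\varepsilon_l\le(2q)^{-l-1}.\tag{6}$$

**Lemma A.4 (Short Lags).** *For every dyadic interval $J$ with $|J|\le d$,*
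$$\langle S_J^2\rangle\le C(p^2d+L)\,d^{2^{-l}}|J|.$$

*Proof.* For a dyadic interval $J$, put
$$m_J=3\min\{|J|,\,6p|J|+L\},\qquad\phi_J=1+\frac1{m_J}\sum_{s\in J}\bar\xi_s.$$
Since $\xi_s^v\ge-1$, we have $|x_s-\bar x_s^v|\le e_s^v(1+|\xi_s^v|)\le e_s^v(3+\xi_s^v)$. On $\mathcal E_b$, it follows that
$$\sum_{s\in J}|x_s-\bar x_s^v|\le m_J\phi_J.\tag{7}$$
In particular, $\phi_J\ge0$.

Let $u_j$ be the maximum of $\langle\Phi S_J^2\rangle/|J|$ over the following pairs. The interval $J$ is dyadic of length at most $d$. The weight $\Phi$ is a product of at most $j$ factors $\phi_I$, over disjoint dyadic intervals $I$ that precede $J$. Given the indicators, these factors are independent with mean one, so $\langle\Phi\rangle\le1$. Hence $u_l\le d$.

Fix $j<l$ and such a pair $(J,\Phi)$. Expand
$$S_J^2=\sum_{t\in J}x_t^2+2\sum_{(I,I')}S_IS_{I'},$$
where $(I,I')$ runs over the left and right halves of the dyadic subintervals of $J$.

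The expression $\langle\Phi\,(\sum_{s\in I}\bar x_s^v)\,S_{I'}\rangle$ expands into at most $(2q)^{l+1}$ terms of the form (5), with coefficients in $[0,1]$. By (6), it is at most 1. Then (7) and Cauchy–Schwarz give
$$\langle\Phi S_IS_{I'}\rangle\le1+m_I\big\langle\Phi\phi_I|S_{I'}|\big\rangle\le1+m_I\sqrt{u_{j+1}|I|}.$$
There are $|J|/2^{a+1}$ pairs with $|I|=2^a$. Therefore
$$u_j\le3+\sqrt{u_{j+1}}\sum_{a\ge0:\,2^a<d}\frac{18p2^a+3\min\{2^a,L\}}{2^{a/2}}\le\frac H2+\frac{\sqrt{Hu_{j+1}}}2,$$
where $H=C(p^2d+L)$. Thus $\max\{1,u_j/H\}\le\max\{1,u_{j+1}/H\}^{1/2}$. Iterating from $u_l\le d$ gives $u_0\le Hd^{2^{-l}}$. ∎

*Proof of Theorem 4.1(iii).* Take a minimizer $r<V$ in the definition of $\kappa_v(p)$. If $r\ge K$, replace it by $K-1$, whose ball contains at least $K$ agents. In either case,
$$r<K,\qquad p^2(r+1)+pK/b_v(r)\le\kappa_v(p)+1.$$
Let $d\le2K$ be the least power of two with $d\ge r+1$. Lemmas A.3 and A.4, with $U=B_v(r)$ and $p'=p$, give $Q\le CK^{2^{-l}}(\kappa_v(p)+L)$. Apply Lemma A.2. ∎

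## B LOWER BOUNDS

We use one known result. On every graph and at every agent, an oblivious adversary with common binary losses can force regret $c\min\{T,\sqrt{KT/V}+\sqrt{T\log K}\}$ (Anonymous, 2027, Appendix E.2, first two constructions). This supplies the term $\sqrt{(1+K/V)T}$ in every claim and settles the case $K<16$. We may assume $K\ge16$ and prove the remaining terms separately.

### B.1 Hidden Sign Processes

Divide time into blocks of length $d\le T$, and give zero loss in the leftover rounds. The *cone* of a block is
$$\mathcal C=\{(z,s):1\le s\le d-\operatorname{dist}(z,v)\},\qquad|\mathcal C|\le d\,b_v(d-1).$$
It contains all of $v$'s actions in the block. Let $\mathcal H$ be the history before the block, together with the policy's entire random tape. By the triangle inequality, every action in the cone is determined by $\mathcal H$ and earlier observations in the cone.

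A *sign process of amplitude $\sigma$* keeps a hidden sign $\psi_s(i)\in\{\pm1\}$ for each arm. The signs are drawn independently at the start of each block. The losses are $X_s^z(i)=(1-Y_s^z(i))/2$, where $Y_s^z(i)\in\{\pm1\}$ is drawn afresh with mean $\sigma\psi_s(i)$, independently across arms. The sign of $i$ may change only after a round in which an action in the cone is seen to equal $i$.

The process has *leakage $\lambda$* if the following holds when the initial signs are uniform. Given $\mathcal H$ and the cone's observations before round $s$, every $\psi_s(i)$ has mean in $[-\lambda,\lambda]$.

**Lemma B.1.** *Suppose that $p\,d\,b_v(d-1)\le K/4$ and that a sign process has amplitude $\sigma$ and leakage $\lambda\le2^{-10}/\sqrt T$. Then biasing the initial signs of one arm forces $R^v(T)\ge2^{-11}\sigma\sqrt{dT}$.*

*Proof.* Let $n=\lfloor T/d\rfloor$ and $\epsilon=1/(32\sqrt n)$. Under $P_0$, all initial signs are uniform. Under $P_j$, those of arm $j$ have mean $\epsilon$. The relative entropy of $P_j$ from $P_0$ is at most $n\epsilon^2$, so their total variation distance is at most $1/32$.

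Given $\mathcal H$, the law of a block under $P_j$ has density $1+\epsilon\psi_1(j)$ with respect to $P_0$. Its expected regret against $j$ is therefore
$$\frac\sigma2\sum_s\mathbb E_0\big[(1+\epsilon\psi_1(j))(\psi_s(j)-\psi_s(I_s^v))\mid\mathcal H\big]\ge\sigma d\,(\epsilon F_j-\lambda),$$
where
$$F_j=\frac1{2d}\sum_s\mathbb E_0\big[\psi_1(j)(\psi_s(j)-\psi_s(I_s^v))\mid\mathcal H\big]\in[-1,1].$$

In expectation, at most $p|\mathcal C|\le K/4$ arms ever change sign in the block. Hence $K^{-1}\sum_j\mathbb E_0[\psi_1(j)\psi_s(j)\mid\mathcal H]\ge1/2$. Also $\mathbb E_0|K^{-1}\sum_j\psi_1(j)|\le K^{-1/2}\le1/4$. So $K^{-1}\sum_jF_j\ge1/8$ for every history.

The total variation bound now gives $K^{-1}\sum_j\mathbb E_jF_j\ge1/16$. Since $\lambda\le\epsilon/32$, the total regret averaged over $j$ is at least $n\sigma d\epsilon/32\ge2^{-11}\sigma\sqrt{dT}$. ∎

In both constructions below, different arms are updated with disjoint sources of randomness. Given $\mathcal H$ and the cone's observations, the signs therefore remain independent. It suffices to follow one arm.

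### B.2 Common Losses

Let $p\ge1/3$, and give all agents the same $Y_s(i)$. Fix a function $g$ with $g(0)=1$ and $\sigma|g(j)|\le1$ for $j\le b_v(d-1)$. If $j\ge1$ actions in the cone are seen to equal $i$ in round $s$, redraw the sign of $i$ with mean $\sigma Y_s(i)g(j)$. Put $\gamma_m=\mathbb E\,g(\operatorname{Bin}(m,p))$.

**Lemma B.2.** *If $|\gamma_m|\le\gamma\le1/4$ for $1\le m\le b_v(d-1)$, then the leakage is at most $3\gamma$.*

*Proof.* We show by induction that the posterior mean $\mu$ of a sign satisfies $|\mu|\le3\sigma\gamma$. It starts at zero and is unchanged in rounds in which the cone does not play the arm.

Suppose that $m\ge1$ agents in the cone play the arm and observe $y$. The posterior mean of the old sign becomes $\mu_y=(\mu+\sigma y)/(1+\sigma\mu y)$. Since $|\mu|<\sigma$,
$$|\mu_y-\sigma y|=\frac{|\mu|(1-\sigma^2)}{1+\sigma\mu y}\le|\mu|.$$
Averaging over the number of actions seen, the new sign has mean $(1-p)^m(\mu_y-\sigma y)+\sigma y\gamma_m$. Its absolute value is at most $\frac23|\mu|+\sigma\gamma\le3\sigma\gamma$. ∎

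*Proof of Theorem 4.2(i).* For $p<1/3$, the oblivious bound suffices. Otherwise let $\tau=(1-p)/p$ and use the Good–Toulmin weights
$$g(j)=(-\tau)^j,\qquad\sigma=\min\{1,\tau^{-b_v(d-1)}\}.$$
Then $\gamma_m=(1-p-p\tau)^m=0$, so there is no leakage.

If $p\ge1/2$, then $\sigma=1$. Take the largest $d$ with $d\,b_v(d-1)\le K/4$. Maximality gives $K/b_v(d)<4(d+1)$, so $\kappa_v(1)\le10d$. Lemma B.1 and (1) prove both assertions.

If $1/3\le p<1/2$, take $d=\lfloor\min\{\sqrt{K/8},1/(1-2p)\}\rfloor\ge1$. On the path, $b_v(d-1)\le2d$, so Lemma B.1 applies. Since $\log\tau\le3(1-2p)$, we have $\sigma\ge e^{-6}$. ∎

*Proof of the lower bound in Proposition 4.3.* If $v\notin W$, the oblivious bound suffices. Otherwise use the preceding construction with $p=1$, reducing $d$ to $\operatorname{dist}(v,[V]\setminus W)$ if that is smaller. Every agent in the cone then belongs to $W$. ∎

*Proof of Theorem 4.2(ii).* Let $D\sim\operatorname{Bin}(\nu,1/2)$, and use the smoothed weights $g(j)=(-\tau)^j\,\mathbb P(D\ge j)$. By Markov's inequality, $|g(j)|\le\mathbb E\tau^D=(2p)^{-\nu}$. We may thus take $\sigma=(2p)^\nu$. For $m\ge1$,
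$$\gamma_m=(1-p)^m\,\mathbb E\sum_{j\le D}(-1)^j\binom mj=(1-p)^m\,\mathbb E\Big[(-1)^D\binom{m-1}D\Big].$$
For complex $z$ with $|z|\le1$, it follows that
$$\sum_{m\ge1}\gamma_mz^m=y\Big(\frac{1-y}2\Big)^\nu,\qquad y=\frac{(1-p)z}{1-(1-p)z}.$$
Since $1-p\le2/3$, the point $y$ lies in the disk with diameter $[-2/5,2]$. So $|y|\le2$ and $|1-y|\le7/5$, and Cauchy's estimate gives $|\gamma_m|\le2(7/10)^\nu$.

With $\nu=\lceil C\log T\rceil$, Lemma B.2 bounds the leakage by $2^{-10}/\sqrt T$. Since $\log(1/(2p))\le\frac32(1-2p)$, we have $\sigma\ge T^{-C(1-2p)}$. Apply Lemma B.1 with $d=\lfloor\sqrt{K/8}\rfloor$. ∎

### B.3 Noisy Losses

*Proof of Theorem 4.2(iii).* If $p<1/K$, then $\kappa_v(p)\le2$ and the oblivious bound suffices. Otherwise set $\sigma=p$, and draw the variables $Y_s^z(i)$ independently across agents given the signs.

Each seen action $I_s^z=i$ in the cone with $Y_s^z(i)=\psi_s(i)$ independently triggers a flip of that sign with probability $1/(1+p)$. All flips are applied at the end of the round. An action whose outcome agrees with the sign thus triggers a flip with overall probability $p/(1+p)$. The mean of its $\pm1$ multiplier is $(1-p)/(1+p)$.

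Suppose that the sign is conditionally uniform, and that $m$ agents in the cone play the arm and observe $y_1,\dots,y_m$. The probability of these observations, times the posterior mean of the new sign, is
$$\frac12\sum_{\psi=\pm1}\psi\prod_{a=1}^m\frac{1+p\psi y_a}2\Big(\frac{1-p}{1+p}\Big)^{\mathbf 1\{y_a=\psi\}}=\frac12\sum_{\psi=\pm1}\psi\Big(\frac{1-p}2\Big)^m=0.$$
By induction, there is no leakage.

Take the largest $d$ with $p\,d\,b_v(d-1)\le K/4$. Then $1\le d\le K^2\le T$. Maximality gives $pK/b_v(d)<4p^2(d+1)$, so $\kappa_v(p)\le10p^2d$. Lemma B.1 yields
$$R^v(T)\ge2^{-11}p\sqrt{dT}\ge c\sqrt{\kappa_v(p)T}.\qquad∎$$
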